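# On the input levels needed for a unique quadratic programming-based FIR estimate from quantized measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

This report determines asymptotically how long an $L$-level input to an FIR system with $n$ coefficients can be, if the quadratic programming (QP)-based method is to have a unique solution for every quantized record that at most one parameter vector reproduces. With freely chosen real levels, $L\to\infty$ and $2\le n\le L/(\ln L)^{10}$, the answer is $(1-o(1))(n-1)L^2$. If solution sets of a fixed dimension $D\ge1$ are tolerated, and in addition $n\ge5(D+2)^3$, it is $(1-o(1))(n-D-1)L^{D+2}$.

## 1 Introduction

When the output of a system is seen through a quantizer, each measurement only locates it in an interval. Identification from such data has been studied both for binary sensors [15] and for general quantizers [5]. The QP-based method [10][14] treats the unquantized outputs as additional unknowns confined to their intervals. Its criterion is not strictly convex, and Zhang and Wang [16] proposed a *complete input condition* to make its minimizer unique.

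The condition stated in [16] turns out to be insufficient. After replacing it by an exact one, this report finds how far a finite impulse response (FIR) experiment with $n$ coefficients and $L$ input levels can satisfy it:

- No input guarantees uniqueness for more than $(n-1)L^2$ samples. Inputs with suitable real levels reach $(1-o(1))(n-1)L^2$ as $L\to\infty$, uniformly for $2\le n\le L/(\ln L)^{10}$.
- In the same range, with $D\ge1$ fixed and $n\ge5(D+2)^3$, the solution set can be kept at dimension at most $D$ for $(1-o(1))(n-D-1)L^{D+2}$ samples, and no longer.
- For fixed $n$ and the rounding quantizer, requiring uniqueness under arbitrary parameter bounds reduces the length to $(1-o(1))L^2$.

The upper bounds follow by counting, and the main contribution is the matching constructions.

The closest earlier results concern unstructured $N\times n$ matrices in which any $n$ rows are independent, called MDS or full spark matrices [1]. Karingula and Lovett [8] gave the pigeonhole bound $L\ge\sqrt{N/n}$ on the number of distinct entries, and constructed integer examples with entries bounded by $(cN/n)^c$ for an unspecified constant $c$. For integer entries in $[-k,k]$ and fixed $n$, Konyagin and Sudakov [9] showed that the largest $N$ has order $k^{n/(n-1)}$. For Hankel matrices, a constant alphabet suffices if only contiguous minors must be nonzero [13].

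In the range above, the present result shows that the pigeonhole bound is asymptotically exact, and that it is attained by Hankel matrices, which have only $N+n-1$ free entries. To my knowledge, no published construction attains it for $n\ge3$, with or without this structure.

Section 2 recalls the method, Section 3 states the results, and Section 4 proves them.

## 2 The QP-based method

Consider the FIR system

$$z(t)=\phi^T(t)\theta+e(t),\qquad y(t)=q(z(t)),\qquad t=1,\dots,N,$$

with $\theta\in\mathbb R^n$ and $N>n$. After reindexing,

$$\phi(t)=[u(t),u(t+1),\dots,u(t+n-1)]^T .$$

Let $\Phi$ be the matrix with rows $\phi^T(t)$. Its submatrix with rows $S$ is $\Phi_S$, and that with rows $S$ and columns $J$ is $\Phi_{S,J}$.

The quantizer $q$ has at least one threshold, and its thresholds have no accumulation point. Binary sensors are thus included. A *record* $y$ specifies a quantization cell $\alpha_t\le z(t)<\beta_t$ for each $t$, with possibly infinite endpoints. The QP-based method solves

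$$\min_{\theta,Z}\ \|Z-\Phi\theta\|^2\quad\text{s.t. } \alpha_t\le Z_t\le\beta_t,\quad t=1,\dots,N. \tag{1}$$

The minimum is attained, and the optimal $Z$ is determined by $\theta$. Let $\hat\Theta(y)$ be the convex set of optimal $\theta$. Prior bounds

$$\underline\theta\le\theta\le\overline\theta \tag{2}$$

may be added to (1). They are absent unless mentioned.

## 3 The exact input condition and its cost

The complete input condition of [16] has three parts:

1. $\Phi$ has full column rank.
2. At most one $\theta$ satisfies $q(\phi^T(t)\theta)=y(t)$ for all $t$.
3. Neither block $Q_0,Q_1$ of the QR decomposition of $\Phi$ has a zero row. Equivalently, the diagonal entries of $\Phi(\Phi^T\Phi)^{-1}\Phi^T$ lie strictly between 0 and 1.

Take $n=2$, the input $1,0,1,0,1$, rounding to the nearest integer, and the record $0,0,2,0$. No $\theta$ reproduces this record, and the diagonal entries all equal $1/2$, so the three parts hold. Nevertheless,

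$$\hat\Theta(y)=\{1\}\times[-\tfrac12,\tfrac12].$$

Hence Proposition 1 of [16] fails as stated. Case (3) of its proof overlooks that a line can leave a face of codimension at least two without entering the box.

The second part, which concerns the record, will be kept.

**Definition 1** *A record is* admissible *if at most one $\theta$ satisfies $q(\phi^T(t)\theta)=y(t)$ for all $t$. An input is* $D$-complete *if $\dim\hat\Theta(y)\le D$ for every admissible record. The largest $N$ for which some $D$-complete input takes at most $L$ real values is denoted by $N_D(n,L)$.*

With Gaussian white noise, every record has positive probability. A 0-complete input is then exactly one for which admissibility almost surely implies uniqueness.

Let $\sigma(\Phi)\le n+1$ be the least number of linearly dependent rows of $\Phi$.

**Proposition 1** *The largest dimension of $\hat\Theta(y)$ over admissible records is $n+1-\sigma(\Phi)$. Thus, for $0\le D<n$, an input is $D$-complete if and only if any $n-D$ rows of $\Phi$ are independent.*

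In particular, $N_D$ does not depend on the quantizer. The main result is the following.

**Proposition 2** *Fix an integer $D\ge0$ and $\varepsilon\in(0,1)$. Put $n_0=2$ if $D=0$, and $n_0=5(D+2)^3$ otherwise. For all sufficiently large $L$ and all $n_0\le n\le L/(\ln L)^{10}$,*

$$(1-\varepsilon)(n-D-1)L^{D+2}\le N_D(n,L)\le(n-D-1)L^{D+2}. \tag{3}$$

The proof gives a sequence of level indices that works for all level values outside a proper algebraic subset of $\mathbb R^L$. The levels can therefore be rational and arbitrarily close to prescribed values. Some freedom is necessary, since by [9] the levels $-k,\dots,k$ cannot attain (3) for $D=0$ and fixed $n\ge3$. No claim is made about numerical conditioning.

For $D=0$, the range of $n$ is optimal up to the logarithmic factor. Indeed, a 0-complete input with $L<n$ levels satisfies

$$N\le\frac{L(n-1)^2}{n-L}, \tag{4}$$

which is at most $2nL$ when $L\le n/2$. For example, a binary input is never 0-complete if $n\ge5$ and $N>2n$.

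It is also asserted in [16] that the bounds (2) preserve uniqueness. In fact they cost a factor $n-1$.

**Proposition 3** *Fix $n\ge2$ and let $q$ round to the nearest integer. The largest $N$ for which some $L$-level input makes the solution of (1)–(2) unique, for all admissible records and all finite bounds $\underline\theta<\overline\theta$, is $(1-o(1))L^2$ as $L\to\infty$.*

## 4 Proofs related to the exact input condition

Section 4.1 proves Proposition 1 and the counting bounds. Sections 4.2 and 4.3 turn a dependence among rows into a cancellation property of a polynomial product. This property is excluded for fixed $n$ in Section 4.4 and for large $n$ in Section 4.5. Section 4.6 treats the bounds (2).

### 4.1 The solution set of the QP problem

**Lemma 1** *Let $y$ be admissible, and suppose that the solution set, with or without (2), has positive dimension. Let $J$ be the set of coordinates that are not at a bound at a relative interior solution $\theta^*$. Then there is a set $E$ such that $\Phi_E\theta$ is constant on the solution set and the rows of $\Phi_{E,J}$ are dependent.*

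*Proof.* By strict convexity, the residual $\omega=Z-\Phi\theta$ is the same for all solutions, as is well known for linear inequalities [4].

If $\omega\ne0$, let $E$ be its support. For $t\in E$, the value $Z_t$ is $\alpha_t$ or $\beta_t$ according to the sign of $\omega_t$, so $\Phi_E\theta$ is constant. Optimality in the coordinates $J$ gives $\omega_E^T\Phi_{E,J}=0$.

If $\omega=0$, let $E$ be the set of rows with $\phi^T(t)\theta^*\in\{\alpha_t,\beta_t\}$. These equalities hold on the whole solution set, and $E$ is nonempty by admissibility. If the rows of $\Phi_{E,J}$ were independent, a small change of the coordinates $J$ would move all these values strictly inside their cells. This would give a solution with a different $\Phi_E\theta$. ∎

**Proof of Proposition 1.** A dependent set of rows has rank at least $\sigma-1$, so Lemma 1 gives $\dim\hat\Theta(y)\le n+1-\sigma$.

Conversely, let $\sum_{t\in E}w_t\phi(t)=0$, with $|E|=\sigma$ and all $w_t\ne0$, and let $b$ be a threshold. Choose the sign of $w$ so that either $b\sum w_t>0$, or $b\sum w_t=0$ and some $w_t<0$. For $t\in E$, record the cell just above $b$ if $w_t>0$, and the cell just below $b$ otherwise. A parameter reproducing these readings would give

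$$0=\sum_{t\in E} w_t\phi^T(t)\theta\ge b\sum_{t\in E} w_t\ge0,$$

with one inequality strict. Every completion of the record is therefore admissible.

The solutions of (1) restricted to the rows $E$ contain a translate $A$ of $\ker\Phi_E$, of dimension $n+1-\sigma$. Choose $\theta^*\in A$ so that $\phi^T(t)\theta^*$ is not a threshold whenever $\phi^T(t)\theta$ is nonconstant on $A$. Set $y(t)=q(\phi^T(t)\theta^*)$ for $t\notin E$. These rows contribute no loss near $\theta^*$ in $A$, so a neighborhood of $\theta^*$ in $A$ consists of solutions. ∎

The upper bound in (3) follows as in [8]. If $N>(n-D-1)L^{D+2}$, then some $n-D$ rows agree in their first $D+2$ entries. They span a space of dimension at most $n-D-1$.

Inequality (4) is Plotkin's double count. Each row has at least $n(n/L-1)/2$ pairs of equal entries. For a 0-complete input, each of the $\binom n2$ pairs of columns agrees in at most $n-1$ rows.

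### 4.2 Some notations

Put $p=D+2$ and $T=N+n-1$. The input is described by a word $a_1\cdots a_T$ with letters in $\{1,\dots,L\}$, through $u(\tau)=x_{a_\tau}$. The real levels $x_1,\dots,x_L$ are taken algebraically independent over $\mathbb Q$. A minor that is nonzero at these levels is a nonzero polynomial in $x$, which justifies the comment on level values after Proposition 2.

The *window* of row $t$ is the set of positions $[t,t+n-1]$. A *pattern of size $i$* consists of a shape $0=h_1<\dots<h_i<n$ and letters $b_1,\dots,b_i$. It *occurs* at $\tau$ if $a_{\tau+h_j}=b_j$ for all $j$. A word is a *$\lambda$-packing* if each window has distinct letters and each pattern of size $p$ occurs at most $\lambda$ times.

A vector $v\in\mathbb R^n$ is identified with the polynomial $\sum_{j=0}^{n-1}v_j\zeta^j$. For a nonzero polynomial $c=\sum c_\tau\zeta^\tau$, let $|c|$ be its number of nonzero terms, and let $d(c)$ be the transcendence degree over $\mathbb Q$ of the field generated by the ratios of its nonzero coefficients.

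If $c$ is supported in $[1,T]$, define $\Gamma(c)\in\mathbb R^L$ by

$$\Gamma(c)_a=\sum_{\tau:\,a_\tau=a}c_\tau .$$

Then $\phi^T(t)v=x^T\Gamma(\zeta^tv)$. The polynomial $c$ is *balanced* if $\Gamma(c)=0$. Every letter on the support of a balanced polynomial occurs there at least twice.

For a nonempty set of rows $S$ and $v\ne0$ with $\Phi_Sv=0$, write

$$r=\operatorname{rank}\{\Gamma(\zeta^tv):t\in S\}.$$

The pair $(S,v)$ is an *obstruction* if $|v|>p$ and $d(v)<|S|\le n$.

### 4.3 Some lemmas

The first lemma adapts a dimension count familiar from generic rigidity theory.

**Lemma 2** *If $\Phi_Sv=0$ and $c$ is any nonzero polynomial multiple of $v$, then $r\le d(v)\le d(c)\le|c|-1$.*

*Proof.* Scale $v$ so that one coefficient equals 1, and let $\mathbb F$ be the field generated by its coefficients. The levels satisfy $r$ independent linear equations over $\mathbb F$. Hence $L\le\operatorname{trdeg}_{\mathbb Q}\mathbb F(x)\le d(v)+L-r$.

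The roots of $v$ are roots of $c$. The coefficient ratios of $v$ are therefore algebraic over those of $c$, which gives $d(v)\le d(c)$. The last inequality is immediate. ∎

When windows have distinct letters, $r\ge1$ and the following facts hold.

- **(F1)** For an obstruction, $r<|S|$. Hence $wv$ is balanced for some nonzero polynomial $w$ supported on $S$.
- **(F2)** The letters $a_{t+j}$ with $t\in S$ and $v_j\ne0$ belong to a set of at most $r|v|$ letters, namely the union of the supports of $r$ spanning vectors $\Gamma(\zeta^tv)$.
- **(F3)** An interval with distinct letters contains at most $r$ windows of $S$, because $\Gamma$ is injective on polynomials supported there.

**Lemma 3** *In an $(n-D-1)$-packing, every dependent set $S$ of $n-D$ rows belongs to an obstruction $(S,v)$.*

*Proof.* The space $V=\ker\Phi_S$ has dimension at least $D+1$. Let $J$ be the union of the supports of its elements. Choose $\dim V$ coordinates that parametrize $V$, and give them rational values such that the resulting $v$ has support $J$. Then

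$$1\le r\le d(v)\le|J|-D-1<|S|.$$

In particular, $|J|\ge p$. If $|J|=p$, then $\Phi_{S,J}$ has rank one. A ratio $x_a/x_b$ with $a\ne b$ determines $(a,b)$, so all $n-D$ rows would carry the same pattern on $J$. This is excluded in the packing. ∎

The next lemma says that where $w$ and $wv$ both have few terms, the coefficients of $wv$ generate nothing new. Its last step is the standard comparison of two linear recurrences [11].

**Lemma 4** *Let $c=wv$ with $\deg v<n$. Suppose that $w$ and $c$ together have fewer than $d(v)$ nonzero terms with exponents in $[t-3n,t+n]$. Then $c_t\in\mathbb Q(c_{t-2n},\dots,c_{t-1})$.*

*Proof.* Consider the linear system $(\mu w)_\tau=c_\tau$, $t-2n\le\tau\le t+n$, in a polynomial $\mu$ of degree less than $n$. It has the solution $v$. If this solution were unique, its coefficients would lie in a field generated by fewer than $d(v)$ numbers. So the homogeneous system has a solution $\mu\ne0$.

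Multiplying by $v$ gives $(\mu c)_\tau=0$ for $t-n\le\tau\le t+n$. After dividing $\mu$ by its lowest term, we have $\mu_0=1$ and $(\mu c)_\tau=0$ for $t-n\le\tau\le t$.

The linear conditions $\mu'_0=1$, $\deg\mu'<n$ and $(\mu'c)_\tau=0$ for $t-n<\tau<t$ are thus solvable. They have a solution $\mu'$ over $\mathbb F=\mathbb Q(c_{t-2n},\dots,c_{t-1})$, which contains their coefficients. Expanding $(\mu'\mu c)_t$ in two ways gives $0=(\mu'c)_t$. Hence $c_t\in\mathbb F$. ∎

### 4.4 Inputs for a fixed order

The *excess* $\operatorname{ex}(P)$ of a set of positions is $|P|$ minus the number of distinct letters on $P$. It is monotone in $P$. A word is *sparse* if, for $1\le k\le n$, every union of $k$ intervals of length at most $n^2$ has excess at most $p(k-1)$.

**Lemma 5** *A sparse word has no obstruction if $p=2$, and no obstruction with $|S|\ge4p^3$ if $p\ge3$.*

*Proof.* Suppose that $(S,v)$ is an obstruction, and take $w$ as in (F1). Merge overlapping windows of its support into $k$ disjoint intervals, each of length at most $n^2$. On each interval, $wv$ restricts to a nonzero multiple of $v$. Balance and sparsity give

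$$|wv|\le2p(k-1). \tag{5}$$

Some interval therefore carries at most $2p-1$ terms, and Lemma 2 gives $r\le2p-2$.

If $p=2$, then $r\le2$, so $w$ can be chosen with at most three terms. Each interval carries at least two terms of $wv$, and an interval consisting of one window carries at least three. For $k=1,2,3$, this gives $|wv|\ge2,5,9$ respectively, contradicting (5).

If $p\ge3$, merge all the windows of $S$ in the same way. By (F3), there are $k\ge|S|/r$ pairwise disjoint windows. By (F2), their union has excess at least $(k-r)|v|$. Since $|v|\ge p+1$, sparsity forces $k\le r(p+1)$. Thus $|S|\le r^2(p+1)<4p^3$. ∎

The construction selects blocks by the hypergraph nibble method, as Blackburn [3] did for a covering problem on words. It uses two known results.

*Kahn's theorem* ([6]; see [7, Theorem 2.4]). For all $k$ and $\eta>0$ there is $\delta>0$ with the following property. If a hypergraph has edges of size at most $k$, degrees at most $\Delta$, and at most $\delta\Delta$ edges through any two vertices, then its edges can be partitioned into at most $(1+\eta)\Delta$ matchings.

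*The local lemma* [2]. Let finitely many events depend on independent variables. Suppose that, for each event, the probabilities of the events sharing a variable with it, itself included, sum to at most $1/4$. Then with positive probability none occurs.

**Lemma 6** *Fix $2\le p\le n$ and an integer $\lambda\ge1$. As $L\to\infty$, there are sparse $\lambda$-packings of length $(1-o(1))\lambda L^p$ on $L$ letters.*

*Proof.* It suffices, for each small fixed $\varepsilon>0$, to reach length $(1-2\varepsilon)\lambda L^p$ with $L+L'$ letters, where $L'=\lceil\varepsilon L\rceil$. Let $K\ge2n$ be a large constant, chosen at the end. Implied constants do not depend on $L$.

*Candidate blocks.* Put $\gamma=1/(4n)$, and draw $M=\lceil L^{p+\gamma}\rceil$ independent uniform blocks of length $K$ on the first $L$ letters. For a set $F$ of candidates, let $\operatorname{ex}(F)$ be the excess of all their positions together. Define

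$$W(B)=\sum_{F\ni B,\ |F|\le n}L^{\operatorname{ex}(F)-p(|F|-1)}.$$

When the letters of $F$ are exposed in turn, each repeats an earlier one with probability at most $Kn/L$. Hence $\mathbb E L^{\operatorname{ex}(F)}\le(1+Kn)^{Kn}$, and $\mathbb EW(B)=O(L^{1/4})$.

Discard the candidates with $W(B)>L^{1/2}$. With probability $1-o(1)$, only $o(M)$ are discarded. The term $F=\{B\}$ shows that each remaining block has distinct letters.

*Selection.* Form a hypergraph whose vertices are labelled patterns. A pattern of size $p$ has $\lambda$ possible labels, and one of size $1\le i<p$ has

$$\Lambda_i=\lceil2n\lambda L^{p-i}/K\rceil$$

possible labels. The edge of a block consists of all its patterns of size $p$, and all smaller patterns within its first $n$ or its last $n$ positions. Each occurrence receives an independent uniform label.

A candidate contains a given vertex with probability at most $K/(\lambda L^p)$. It contains two given vertices with probability $O(L^{-p-1})$. Indeed, two different occurrences of size $p$ prescribe at least $p+1$ letters, while the label of a smaller pattern costs an extra factor $O(1/L)$.

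There are $O(L^p)$ vertices. By binomial tail bounds, with probability $1-o(1)$ all degrees are at most $(1+o(1))MK/(\lambda L^p)$, a quantity of order $L^\gamma$, and all codegrees are at most $4p$. Kahn's theorem then gives a matching $B_1,\dots,B_\nu$ of remaining blocks, with

$$\nu=\lfloor(1-\varepsilon)\lambda L^p/K\rfloor .$$

In these blocks, each pattern of size $p$ occurs at most $\lambda$ times. Each pattern of size $i<p$ occurs at most $\Lambda_i$ times within their ends.

*Concatenation.* Form the word $C_0B_1C_1\cdots B_\nu C_\nu$. Each connector $C_i$ consists of $n^2$ independent uniform letters from the $L'$ new letters. Every interval of length at most $n^2$ lies in some unit $C_{i-1}B_iC_i$. Two kinds of events must be avoided.

The first is that the union of the units of a set $F$ of at most $n$ blocks has excess greater than $p(|F|-1)$. This excess is $\operatorname{ex}(F)+X$, where the connector excess $X$ satisfies $\mathbb EL^X=O(1)$ as above. By Markov's inequality, the event has probability $O(L^{\operatorname{ex}(F)-p(|F|-1)-1})$. A connector position lies in at most two units. By the bound on $W$, the events of this kind involving it have total probability $O(L^{-1/2})$.

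The second is that two different translates of a shape of size $p$, both meeting connectors, carry the same letters. A given connector position belongs to at most $n^p$ translated shapes. Suppose that one of them has $i$ block positions. If $i\ge1$, these lie within one end of one block, and at most $\Lambda_i$ other translates can match it. If $i=0$, at most $n^2(\nu+1)$ can.

Each possible match has probability $(L')^{-(p-i)}$, because equalities $a_\tau=a_{\tau+h}$ with a fixed $h\ne0$ form no cycle. The total at the given position is therefore at most

$$2n^{p+2}\lambda\varepsilon^{-p}/K+o(1).$$

Every event involves at most $2n^3$ variables. The local lemma applies once $K$, and then $L$, are large enough. Avoiding the first kind makes the word sparse, and avoiding the second makes it a $\lambda$-packing. ∎

For each fixed $n\ge n_0$, Lemmas 3, 5 and 6 with $\lambda=n-D-1$ prove the lower bound in (3).

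### 4.5 Inputs for a growing order

It remains to treat $n_1\le n\le L/(\ln L)^{10}$, where $n_1=n_1(p,\varepsilon)$ is a large constant. All estimates below are uniform in this range. Put

$$\lambda=n-D-1,\qquad N=\lceil(1-\varepsilon)\lambda L^p\rceil,$$

so that $T+1\le nL^p$. Fix $\eta\in(0,1)$ with $(1+\eta)^{2p}(1-\varepsilon)<1-\varepsilon/2$.

Draw the word from left to right. A letter is *forbidden* if it is among the preceding $2n$ letters, or if it would create a $(\lambda+1)$-th occurrence of a pattern of size $p$. If at most $\eta L/2$ letters are forbidden, draw uniformly from the others. Otherwise declare a *failure* and draw uniformly from all letters. In both cases,

$$\Pr(a_\tau=a\mid a_1,\dots,a_{\tau-1})\le(1+\eta)/L\le2/L. \tag{6}$$

**Lemma 7** *With probability $1-o(1)$ there is no failure. The word is then a $\lambda$-packing in which any $2n$ consecutive letters are distinct.*

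*Proof.* We first show that, with probability $1-o(1)$, every pattern of size $i<p$ occurs at most $T_i=T(1+\eta)^{2i}L^{-i}$ times. Proceed by induction on $i$, with $T_0=T$. Each occurrence of the pattern without its last letter offers one later trial, and for $i=1$ every position is a trial. By (6), the number of successes in the first $\lfloor T_{i-1}\rfloor$ trials is dominated by a binomial variable of mean at most $T_i/(1+\eta)$. Chernoff's bound gives a tail $e^{-\Omega(L)}$, while there are at most $(nL)^p$ patterns.

Put $b=\lceil\eta L/(4n^{p-1})\rceil$. At a failure, some shape and some choice of its first $p-1$ letters admit $b$ last letters that have each been used $\lambda$ times. For a given set of $b$ letters, this requires $\lambda b$ successes in at most $T_{p-1}$ trials. The dominating mean is at most $(1-\varepsilon/2)\lambda b$, so the probability is at most $\exp(-\varepsilon^2\lambda b/8)$.

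For $n\ge n_1$, the number of such sets is at most

$$(4en^{p-1}/\eta)^b\le\exp(\varepsilon^2\lambda b/16).$$

Finally, $\lambda b=\Omega(L^{1/(p-1)})$, which absorbs the union over shapes and initial letters. ∎

Define

$$G=\begin{cases}60p,& n\le L^{1/4},\\ \lceil60p\ln L\rceil,& n>L^{1/4}.\end{cases}$$

By taking $n_1$ and $L$ large, $n/G^6$ can be made as large as needed. Also,

$$(32Gn/L)^{G/2}\le L^{-15p}. \tag{7}$$

Call $c=wv$ *$k$-simple* if $\deg v<n$, the polynomial $w$ is supported in $[1,N]$, and $fv=g$ for some nonzero polynomials $f,g$ supported in $[0,T]$, with $|w|,|f|,|g|\le k$.

Such products form continuous families, so a union bound needs the following result of Rónyai, Babai and Ganapathy [12]. A list of $m$ polynomials of degree at most $\delta$ in $k$ variables has at most $\binom{m\delta+k}{k}\le(m\delta+1)^k$ zero patterns. A zero pattern records which members of the list vanish at a point.

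**Lemma 8** *With probability $1-o(1)$, for every $k\le2n$, each balanced $k$-simple polynomial has fewer than $Gk$ terms.*

*Proof.* Fix $k$ and put $M=Gk$. Fix the supports of $w,f,g$ and a time $t_0\in[0,T]$. There are at most $L^{(p+1)(3k+1)}$ choices.

Regard the coefficients of $w,f,g$ as at most $3k$ variables, and let $f_*$ be the lowest coefficient of $f$. Expanding $g/f$ as a power series up to degree $n-1$ expresses the coefficients of $f_*^nc$ as polynomials of degree at most $n+1$ in these variables.

Condition on $a_1,\dots,a_{t_0}$, and let $c'$ be the part of $c$ with exponents at most $t_0$. Let $P$ be the support of $c-c'$, and let $Y$ be the support of $\Gamma(c')$. The pair $(P,Y)$ is determined by a zero pattern of at most $T+L$ polynomials. It therefore has at most $L^{3(p+2)k}$ possible values.

Suppose that $c$ is balanced and $|c|\ge M$. For some $t_0$ we have $|P|=M$, and then $|Y|\le M$. Each letter on $P$ either belongs to $Y$ or occurs at least twice on $P$. Thus at least $M/2$ positions of $P$ carry a letter that is in $Y$ or appeared earlier on $P$. For a given $(P,Y)$, inequality (6) bounds the probability of this by

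$$2^M(4M/L)^{M/2}=(16M/L)^{M/2}\le L^{-15pk},$$

where (7) was used. The total number of choices is at most $L^{12pk}$, and $\sum_{k\ge1}L^{-3pk}=o(1)$. ∎

**Proof of Proposition 2.** Assume the conclusions of Lemmas 7 and 8. By Lemma 3, it suffices to exclude obstructions $(S,v)$ with $|S|=n-D\ge n/2$.

Divide the row indices into consecutive groups of length $n$. By (F3), each group contains at most $r$ rows of $S$. Keeping either the even or the odd groups leaves a set $S'\subseteq S$ of at least $n/4$ rows, in which windows from different groups are disjoint. At least one of three cases holds:

1. $|v|<2G$;
2. $|v|\ge2G$ and $r\le n/(32G)$;
3. $r>n/(32G)$.

*Case 1.* Here $r<2G$, so $S'$ contains $j=\lceil n/(8G)\rceil$ rows with disjoint windows. By (F2), their letters in some $p+1$ columns all belong to a set of $4G^2$ letters. By (6), the probability that such columns, letters and rows exist is at most

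$$n^{p+1}L^{4G^2}\binom Nj\left(\frac{8G^2}{L}\right)^{(p+1)j}\le L^{5G^2-j/2}=o(1),$$

since $eN/j\le8eGL^p$.

*Case 2.* Put $\bar r=\max(r,2G)$, so that $\bar r\le n/(32G)$. From each group of $S'$, retain as many rows as possible up to the limit $\lfloor\bar r/(2G)\rfloor$. At least $|S'|/(4G)\ge2\bar r$ rows remain. Select $2\bar r$ of them.

The relations among their vectors $\Gamma(\zeta^tv)$ form a space of dimension at least $\bar r$. Hence some $w$ on these rows has $\bar r\le|w|\le2\bar r$ and makes $c=wv$ balanced. Split $w$ into its nonzero parts $w_i$ in the different groups. There are at least $2G$ parts, and the products $w_iv$ have disjoint supports.

Each product has at least $\bar r$ terms. If $r\ge2G$, this follows from Lemma 2. Otherwise $w_i$ is a monomial, and it follows from $|v|\ge2G$.

Let $s<2n$ be the least of the numbers $|w_iv|$, and put $k=\max(s,2\bar r)\le\min(2s,2n)$. Taking $f=w_i$ and $g=w_iv$ for a minimizing $i$ shows that $c$ is $k$-simple. But $|c|\ge2Gs\ge Gk$, contradicting Lemma 8.

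*Case 3.* Write $d=d(v)$, so that $d\ge r>n/(32G)$, and take $c=wv$ as in (F1). It is $n$-simple, with $f=1$ and $g=v$. Lemma 8 gives $|c|<Gn$.

Partition $\mathbb Z$ into consecutive intervals of length $3n$. Call an interval *heavy* if it and its two neighbors contain at least $d$ nonzero terms of $w$ and $c$, counted together, and *light* otherwise. There are at most $3(|w|+|c|)/d\le192G^2$ heavy intervals. By Lemma 4, the coefficients of $c$ in a light interval belong to the field generated by its coefficients in the preceding interval.

Put $H=64G^2$. Let $U\subseteq[1,T]$ consist of the positions in the heavy intervals and in the $H$ intervals following each. It is formed from at most $13000G^4$ intervals.

Before the first heavy interval, all coefficients of $c$ are rational. In each later maximal run of more than $H$ light intervals, choose among the first $H$ one with the fewest terms of $c$. Its coefficients generate all subsequent coefficients in that run. Consequently, the coefficients of $c$ outside $U$ lie in a field $\mathbb F$ with

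$$\operatorname{trdeg}_{\mathbb Q}\mathbb F\le|c|/H<d/2 .$$

If a letter occurs only once on $U$, balance shows that the coefficient at its position also belongs to $\mathbb F$. Since $d(c)\ge d$, more than $d/2$ positions of $U$ carry letters that occur at least twice on $U$. Hence at least $j=\lceil n/(128G)\rceil$ positions of $U$ repeat an earlier letter of $U$.

Put $m=39000G^4n$, an upper bound on $|U|$. By (6), the probability that any union of at most $13000G^4$ intervals has this property is at most

$$T^{13000G^4}\binom mj\left(\frac{2m}{L}\right)^j\le L^{13000(p+1)G^4}\left(\frac{CG^9n}{L}\right)^j,$$

where $C$ is an absolute constant. If $n\le L^{1/4}$, the last factor is at most $L^{-j/2}$, and the bound is $o(1)$ when $n_1$ is large. If $n>L^{1/4}$, then $CG^9n/L=O(1/\ln L)$ and $j\ge L^{1/5}$, so it is again $o(1)$.

With probability $1-o(1)$, none of the three cases occurs, and any $n-D$ rows are independent. Section 4.4 covers the finitely many orders $n_0\le n<n_1$, which completes the proof. ∎

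### 4.6 Back to the QP problem with parameter bounds

**Proof of Proposition 3.** For the lower bound, take the word of Lemma 6 with $p=2$ and $\lambda=1$. We claim that every square submatrix of $\Phi$ is nonsingular.

Otherwise $\Phi_Sv=0$ for some $v\ne0$ with $|v|\le|S|\le n$. The case $|v|=1$ is impossible, because the levels are nonzero. If $|v|=2$, two rows carry the same pattern of size two, which is impossible in a 1-packing. If $|v|\ge3$, then $(S,v)$ is an obstruction, contradicting Lemma 5.

Now suppose that an admissible record has several solutions, and take $E,J$ from Lemma 1. The rows of $\Phi_{E,J}$ are dependent. So are its columns, since the difference of two solutions is supported in $J$ and annihilated by $\Phi_E$. Its largest square submatrices are then singular, a contradiction.

For the upper bound, let $N>L^2\ge n+1$. If $\sigma(\Phi)\le n$, Proposition 1 gives an admissible record with two solutions, and it suffices to take bounds containing both. Assume therefore that $\sigma(\Phi)=n+1$.

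Two rows $t,t'$ agree in their first two entries. Set $y(t)=R$ and $y(t')=-R$ for a large integer $R$, and set all other readings to zero. The other rows have full column rank, so the parameters reproducing their readings form a bounded set. For large $R$, no parameter reproduces the whole record, which is thus admissible.

Near $\theta=0$, the criterion after minimization in $Z$ is

$$\left(R-\tfrac12-\phi^T(t)\theta\right)^2+\left(R-\tfrac12+\phi^T(t')\theta\right)^2 .$$

Its gradient at zero vanishes in the first two coordinates. Bound these by $[-1,1]$. Bound each other coordinate by $[0,1]$ if its partial derivative at zero is nonnegative, and by $[-1,0]$ otherwise. By convexity, zero is a solution.

Some $v\ne0$ supported in the first two coordinates is orthogonal to both $\phi(t)$ and $\phi(t')$. All sufficiently small multiples of $v$ are solutions as well, so uniqueness fails. ∎

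## References

[1] B. Alexeev, J. Cahill, & D.G. Mixon. Full spark frames. *J. Fourier Analysis and Applications*, 18, 1167-1194, 2012.

[2] N. Alon, & J.H. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

[3] S.R. Blackburn. The existence of $k$-radius sequences. *J. Combinatorial Theory A*, 119, 212-217, 2012.

[4] R. Bramley, & B. Winnicka. Solving linear inequalities in a least squares sense. *SIAM J. Scientific Computing*, 17, 275-286, 1996.

[5] B.I. Godoy, G.C. Goodwin, J.C. Aguero, D. Marelli, & T. Wigren. On identification of FIR systems having quantized output data. *Automatica*, 47, 1905-1915, 2011.

[6] J. Kahn. Asymptotically good list-colorings. *J. Combinatorial Theory A*, 73, 1-59, 1996.

[7] D.Y. Kang, T. Kelly, D. Kühn, A. Methuku, & D. Osthus. Graph and hypergraph colouring via nibble methods: a survey. arXiv:2106.13733, 2021.

[8] S.R. Karingula, & S. Lovett. Singularity of random integer matrices with large entries. arXiv:2010.12081, 2020.

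[9] S. Konyagin, & B. Sudakov. An extremal problem for integer sparse recovery. arXiv:1904.08661, 2019.

[10] X. Liu, J. Wang, & Q. Zhang. A quadratic-programming-based method to quantized system identification. *The 18th IFAC World Congress*, Milan, Italy, 9052-9057, 2011.

[11] J.L. Massey. Shift-register synthesis and BCH decoding. *IEEE Trans. Information Theory*, 15, 122-127, 1969.

[12] L. Rónyai, L. Babai, & M.K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. American Mathematical Society*, 14, 717-735, 2001.

[13] C. Shallit, & J. Shallit. A sequence over an integer alphabet of size 8 with all nonzero shifted Hankel determinants. arXiv:2612.10148, 2026.

[14] J. Wang, & Q. Zhang. Identification of FIR systems based on quantized output measurements: a quadratic programming-based method. *IEEE Trans. Automatic Control*, 60(5), 2015.

[15] L.Y. Wang, J.F. Zhang, & G.G. Yin. System identification using binary sensors. *IEEE Trans. Automatic Control*, 48(11), 2003.

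[16] Q. Zhang, & J. Wang. On the uniqueness of a quadratic programming-based solution to linear regression estimation from quantized measurements. Report, July 23, 2012.
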